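# KE-tableaux for two transitive roles and the Ruzsa–Szemerédi problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the KE$^\gamma$-tableaux of Cantone, Nicolosi-Asmundo and Santamaria for the description logic $\mathcal{DL}_{\mathbf D}^{4,\times}$ can be made, when the terminology is fixed and the ABox consists of literals over its names on $k$ individuals. Let $\mathrm{RS}(k)$ be the Ruzsa–Szemerédi function, which is both $k^{2-o(1)}$ and $o(k^2)$. We give a terminology of four axioms, two of them transitivity axioms, for which closed tableaux need size $2^{\Omega(\mathrm{RS}(k))}$ in the worst case. The bound is unconditional and also holds for ground resolution. Conversely, every fixed terminology with two transitive roles and no other role chain admits closed tableaux, and a deterministic consistency test, of cost $2^{O(\mathrm{RS}(k)\log^4(2k^2/\mathrm{RS}(k)))}=2^{o(k^2)}$. With one transitive role, size $2^{O(k\log k)}$ suffices, whereas three can force size $2^{\Omega(k^2)}$.

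## 1 Introduction

The description logic $\mathcal{DL}_{\mathbf D}^{4,\times}$ combines Boolean operations on roles with transitivity, role chains, nominals and at-most restrictions. Cantone, Nicolosi-Asmundo and Santamaria translated its knowledge bases (KBs) into universal set-theoretic clauses and gave reasoning procedures [7, 8] based on the KE system [12]. In [9] they merged quantifier instantiation into the elimination rule, obtaining the KE$^\gamma$-tableau, and measured speed-ups of up to about 400%. The systems compared there build the same branches. This leaves open how much a better choice of cuts could save.

For a fixed terminology with transitive roles and $k$ individuals, the bound of [9] on the number of branches is at best $2^{O(k^3)}$. The bound $2^{O(k^2)}$ is immediate, since there are $O(k^2)$ ground atoms. It is also the baseline in qualitative reasoning, where constraints on a single partial order are solved in time $2^{O(k\log k)}$ by enumerating linear orders [14, 18]. In the other direction, hard propositional formulae [24] give size $2^{\Omega(k)}$. For first-order principles on $k$ elements, Riis proved a gap between polynomial and $2^{\Omega(k)}$ tree-like refutations [20], and the pigeonhole principle has tree-like size $2^{\Theta(k\log k)}$ [13].

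In this paper we determine the optimal size for two transitive roles, up to a polylogarithmic factor in the exponent. Let $\mathrm{RS}(k)$ be the largest number of triangles in a tripartite graph, with $k$ vertices in each part, in which every edge lies in exactly one triangle. Put $\lambda(k)=\log_2(2k^2/\mathrm{RS}(k))$, which is $O(\sqrt{\log k})$. For fixed terminologies with two transitive roles and no other chain, the worst-case size of a smallest closed tableau lies between
$$2^{\Omega(\mathrm{RS}(k))}\qquad\text{and}\qquad 2^{O(\mathrm{RS}(k)\lambda(k)^4)}$$
(Theorems 2 and 3). The upper bound allows all the other constructs of the logic and does not assume unique names. The lower bound holds for ground resolution, so learning ground clauses does not avoid it.

Thus the exponent $k^2$ can be improved by an unbounded factor, but not by any fixed power of $k$. Finding the best factor is essentially the Ruzsa–Szemerédi problem. We also show that one transitive role is easier and three are harder. For any fixed number of transitive roles linked by guarded Boolean axioms, the rate above is the only intermediate case in a trichotomy (Theorem 5).

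The upper bound uses the container method [2, 17, 22], whose algorithmic use is studied in [26]. The closest earlier argument is due to Balogh and Petříčková [3]. They count maximal triangle-free graphs by combining containers with the removal lemma, so that only binary constraints remain. To come within a factor $\lambda^4$ of the lower bound, we prove a container lemma whose cost is controlled by the largest induced matching (Lemma 4). It is an analogue for triples of the graph bound of Balas and Yu [1]. The lower bound uses Tseitin formulae [24], the width method [5] and superconcentrators [25].

## 2 Preliminaries

### 2.1 Terminologies

We write $C(x)$ and $R(x,y)$ for the set-theoretic atoms $x\in X^1_C$ and $\langle x,y\rangle\in X^3_R$. Free variables of sort 0 are called *individuals*. A *terminology* $\mathcal T$ is a finite set of universally quantified clauses of three types.

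- *Local clauses* have at most two quantified variables. They may contain equality and individuals.
- *Counting clauses* have the form
$$\alpha(x)\vee\bigvee_{i=0}^{n}\big(\neg R(x,y_i)\vee\beta(y_i)\big)\vee\bigvee_{i<j}y_i=y_j,$$
where $\alpha,\beta$ are possibly empty disjunctions of concept literals.
- *Chain clauses* have the form $\neg R(x,y)\vee\neg S(y,z)\vee T(x,z)$. The case $R=S=T$ is $\mathsf{Tra}(T)$.

Once complex terms are named as in [7], every $\mathcal{DL}_{\mathbf D}^{4,\times}$-TBox and RBox with chains of length at most two takes this form. The sort constraints of [7] add local clauses, ground literals and a bounded number of individuals. In our lower bounds they can be met by fixed truth values, and we omit them.

We say that $\mathcal T$ *has $t$ transitive roles* if its chain clauses are exactly $t$ transitivity clauses. A *guard* is a role name with no positive occurrence in $\mathcal T$. We call $\mathcal T$ *bijunctive* if each local clause has at most two role literals containing both of its variables, not counting literals of guards.

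A KB consists of $\mathcal T$ and an ABox of ground literals over the names of $\mathcal T$ and equality. An *instance* is a clause of $\mathcal T$ with individuals substituted for its variables. The KB is *consistent* if its formula is satisfiable. Equivalently, the ABox, the instances and the ground equality axioms are propositionally satisfiable. Implied constants may depend on $\mathcal T$.

### 2.2 Tableaux

A KE$^\gamma$-tableau [9] has two rules. The PB-rule, or *cut*, splits a branch on a ground literal over the vocabulary of the KB. The E$^\gamma$-rule adds a literal of an instance when the complements of its other literals are on the branch. A branch is *closed* if, after the individuals equated on it are identified, it contains complementary literals or a literal $\neg(a=a)$.

Let $S_{\mathcal T}(k)$ be the least $s$ such that every inconsistent KB with terminology $\mathcal T$ and at most $k$ individuals has a closed tableau with at most $s$ nodes. Cutting on every atom gives $S_{\mathcal T}(k)\le2^{O(k^2)}$.

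A *resolution refutation* of a KB starts from the ABox, the instances and the ground equality axioms. It need not be tree-like. An E$^\gamma$-step can be read as a cut whose other side falsifies an instance, so a tableau is a decision tree. Hence a closed tableau of size $s$ yields a resolution refutation of size $s\,k^{O(1)}$.

### 2.3 The Ruzsa–Szemerédi function

Ruzsa and Szemerédi [21] proved that $\mathrm{RS}(k)=o(k^2)$, and obtained a lower bound from Behrend's construction [4]. Together with Fox's upper bound [15], this gives
$$k^2\,2^{-O(\sqrt{\log k})}\le \mathrm{RS}(k)\le k^2\,2^{-\Omega(\log^*k)}.\tag{1}$$
Keeping $k'\le k$ random vertices in each part shows that
$$\mathrm{RS}(k')\ge(k'/k)^3\,\mathrm{RS}(k).\tag{2}$$

## 3 A KE$^\gamma$-tableau based procedure

We describe two procedures. *Cover* works on a hypergraph, and *Consistency* uses it to choose cuts.

Let $\mathcal H$ be a hypergraph with three parts whose edges, called *triples*, have one vertex in each part. Assume that $\mathcal H$ is *linear*: two triples share at most one vertex. A vertex set is *independent* if it contains no triple. An *induced matching* is a set of disjoint triples whose union contains no other triple.

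*Cover* asks whether vertices belong to an unknown independent set. A triple is *live* if none of its vertices has been queried. A *block* $W=(W_1,W_2,W_3)$ consists of a nonempty subset of each part. We write $e(W)$ for the number of triples inside $W$, and put
$$\Delta(W)=\frac{e(W)^3}{|W_1|\,|W_2|\,|W_3|}.$$

**Procedure *Cover*.** While there is a live triple, perform the following *round*.

1. Choose a block $W$ of unqueried vertices maximizing $\Delta(W)$. Put $e=e(W)$, $n_i=|W_i|$ and $t=\min\{n_1,n_2,n_3,\sqrt{n_1n_2n_3/e}\}$.
2. If $t=n_i$ for some $i$, query all of $W_i$ and end the round.
3. Otherwise maintain a graph $J$ on the unqueried vertices of $W_2\cup W_3$. It joins $u$ and $w$ if $\{v,u,w\}$ is a triple for some $v\in W_1$ answered *yes*. A vertex of $W_2$ is *heavy* if its degree in $J$ is at least $n_3/t$. A vertex of $W_3$ is heavy if its degree is at least $n_2/t$.
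4. While more than $e/2$ triples of $W$ are live:
   - if there is a heavy vertex, query it, and on *yes* query all its neighbours in $J$;
   - otherwise query a vertex of $W_1$ lying in the most live triples of $W$.

Now let $\mathcal T$ have two transitive roles $T_1,T_2$, or be bijunctive. An atom is *decided* if it or its negation is on the branch, and we decide an atom by cutting on it. Literals are read modulo the equalities on the branch. A branch that falsifies an instance is closed at once. This takes $O(1)$ nodes: cut on the literals of the instance and apply the E$^\gamma$-rule.

**Procedure *Consistency*.** Perform these steps on every branch that remains open.

1. Decide all equalities. Choose a set $A$ of representatives of the resulting classes. From now on, all atoms and instances are over $A$.
2. Decide the $O(k)$ atoms that are concept atoms, have the form $R(a,a)$, or have an argument representing an individual of $\mathcal T$. Then decide every *counted* atom. These are the atoms $R(a,b)$ such that $\alpha(a)$ and $\beta(b)$ are false for some counting clause on $R$.
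3. In the case of two transitive roles, do the following for each $T\in\{T_1,T_2\}$. For $a\ne b$, a function $f:A\to\{1,\dots,k\}$ *predicts* $\neg T(a,b)$ if $f(a)>f(b)$, and predicts $T(a,b)$ if $f(a)=f(b)$. Let $\mathcal F$ be the set of functions whose predictions do not contradict the current branch. While some pair has both $T(a,b)$ and $T(b,a)$ undecided, cut on the literal over these two atoms that is predicted by the most members of $\mathcal F$. If $\mathcal F$ becomes empty, close the branch.
4. For each chain clause, run *Cover* on three disjoint copies of $A^2$, with triples $\{(a,b)_1,(b,c)_2,(a,c)_3\}$. Each vertex stands for the corresponding literal of the clause. To query it, decide that literal if necessary, and answer *yes* if it is false.
5. Form the residual clauses defined below. If they are satisfiable together with the branch, report *consistent*. Otherwise close the branch.

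For distinct $a,b$, a *pair clause* is a clause over the atoms $T_i(a,b),T_i(b,a)$ that follows from the branch literals and the local instances on $(a,b)$ and $(b,a)$. With two transitive roles, the *residual clauses* are the pair clauses and the chain instances. In the bijunctive case, they are the instances containing no undecided guard atom.

### 3.1 Correctness and termination

We first show that the branches in steps 3 and 5 can be closed cheaply.

**Lemma 1.** *Suppose that a set of instances and pair clauses, simplified by the literals of a branch, is unsatisfiable. If all the simplified clauses are Horn, or all have at most two literals, then the branch can be closed with $k^{O(1)}$ further nodes.*

*Proof.* A branch falsifying a pair clause is closed with $O(1)$ nodes by deciding all atoms on that pair. A unit propagation step is therefore simulated by a cut, one side of which closes with $O(1)$ nodes. Unit propagation refutes every unsatisfiable Horn set. It also refutes every unsatisfiable set of 2-clauses, after at most one initial cut. ∎

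**Theorem 1.** *Let $\mathcal T$ have two transitive roles or be bijunctive. The procedure* Consistency *terminates. It reports* consistent *if the KB is consistent, and builds a closed tableau otherwise.*

*Proof.* Every loop decides a new atom or queries a new vertex, so the procedure terminates.

For any transitive relation, numbering its strong components in topological order gives a function whose predictions are all correct. So if $\mathcal F$ is empty in step 3, the branch contradicts the instances of $\mathsf{Tra}(T)$. These are Horn, and Lemma 1 applies. In step 4, the vertices answered *yes* form an independent set as long as no instance is falsified.

Consider a branch reaching step 5. Each counting instance either has a true concept literal or is fully decided, so it is true. Each chain instance has a decided literal, by step 4. The undecided atoms of a local instance on $(a,b)$ have the form $R(a,b)$ or $R(b,a)$ with $a\ne b$, by steps 1 and 2. With two transitive roles, step 3 leaves at most two of the four atoms $T_i(a,b),T_i(b,a)$ undecided.

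In both cases, therefore, the residual clauses simplify to 2-clauses. If they are unsatisfiable, Lemma 1 closes the branch.

Suppose they are satisfiable. With two transitive roles, the values on each pair satisfy its pair clauses, so they extend to the other atoms of that pair in a way that satisfies its local instances. Different pairs share no undecided atom. In the bijunctive case, make all undecided guard atoms false. Either way we obtain a model with domain $A$. ∎

### 3.2 Complexity

Three lemmas bound the number of *yes* answers in *Cover*. Throughout, $\mathcal H$ is linear and tripartite, has at most $N$ vertices, and has no induced matching with more than $\nu$ triples, where $1\le\nu\le N$.

**Lemma 2.** *A round receives at most $10t$ answers* yes*, and at least $e/2$ triples of $W$ cease to be live during it.*

*Proof.* The second claim is immediate, as is the first if the round ends at step 2. Otherwise $t^2=n_1n_2n_3/e$ and $t<n_i$ for all $i$.

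If a heavy vertex is answered *yes*, all its neighbours are answered *no*, by independence. This uses up at least $n_3/t$ vertices of $W_3$ or at least $n_2/t$ vertices of $W_2$. So it happens at most $2t$ times.

By linearity, a *yes* in $W_1$ adds to $J$ a matching of more than $e/(2n_1)$ new edges. This happens only when no vertex is heavy. Hence degrees in $J$ never exceed $n_3/t+1\le2n_3/t$ in $W_2$, and likewise $2n_2/t$ in $W_3$.

Charge each edge ever created to its endpoint queried first, or to either endpoint if the edge survives the round. The edges charged to one vertex are all present at the same moment. Thus at most $4n_2n_3/t$ edges are created, and $W_1$ receives at most $8n_1n_2n_3/(et)=8t$ answers *yes*. ∎

For $d_1,d_2,d_3\ge1$, write $D=d_1d_2d_3$ and $\theta=\min\{1/d_1,1/d_2,1/d_3,D^{-1/2}\}$.

**Lemma 3.** *Let $C\ge1$, and let $U$ be a block in which every vertex of $U_i$ lies in at most $Cd_i$ triples of $U$. Then $\theta\,e(U)\le2(6C)^{3/2}\nu$.*

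*Proof.* Put $c=(6C)^{-1/2}$ and assume that $d_1$ is the largest $d_i$. If $d_1\le d_2d_3$, let $p_i=cd_i/\sqrt D$. Otherwise let $(p_1,p_2,p_3)=(c,\ c/d_3,\ cd_3/d_1)$. In both cases $p_i\le1$ and $p_1p_2p_3=c^3\theta$, and $d_ip_jp_l\le c^2$ whenever $\{i,j,l\}=\{1,2,3\}$.

Keep each vertex of $U_i$ independently with probability $p_i$. Condition on a given triple being kept. By linearity, the expected number of other kept triples meeting it is at most $3Cc^2=1/2$. The kept triples that meet no other kept triple form an induced matching. Its expected size is at least $c^3\theta\,e(U)/2$. ∎

**Lemma 4.** *On every independent set,* Cover *receives $O(\nu\log^3(2N/\nu))$ answers* yes.

*Proof.* A block maximizing $\Delta$ has no isolated vertex, so $e/n_i\ge1$ in every round. The *shape* of the round is $(d_1,d_2,d_3)$, where $d_i$ is the largest power of two not exceeding $e/n_i$. Then
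$$n_i\le e/d_i,\qquad D\le\Delta(W)<8D,\qquad t\le\theta e.$$

Fix a shape that occurs. Let $m$ be the sum of the values $e$ over the rounds of this shape, and let $U$ be the partwise union of their blocks. By Lemma 2, these rounds receive at most $10\,\theta m$ answers *yes*. We have $|U_i|\le m/d_i$. Also $e(U)\ge m/2$, because a triple ceases to be live only once.

All of $U$ was unqueried when the first of these rounds began. By the maximality of the block chosen then, every block $U'$ contained in $U$ satisfies
$$e(U')^3\le8D\,|U'_1|\,|U'_2|\,|U'_3|.\tag{3}$$
Taking $U'=U$ gives $e(U)\le2m$ and $m\le4D^{1/3}N$. In particular,
$$\theta m\le4ND^{-1/6}.\tag{4}$$

Let $C=16\cdot12^3$. At most $2m/(Cd_i)$ vertices of $U_i$ lie in more than $Cd_i$ triples of $U$. By (3), together they lie in at most $(16/C)^{1/3}m=m/12$ triples of $U$. Deleting them for $i=1,2,3$ leaves at least $m/4$ triples. Lemma 3 now gives
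$$\theta m=O(\nu).\tag{5}$$

At most $(j+1)^2$ shapes have $D=2^j$. By (4) and (5), the total number of answers *yes* is
$$O\Big(\sum_{j\ge0}(j+1)^2\min\{\nu,N2^{-j/6}\}\Big)=O\big(\nu\log^3(2N/\nu)\big).\qquad∎$$

**Theorem 2.** *If a fixed terminology $\mathcal T$ has two transitive roles or is bijunctive, then*
$$S_{\mathcal T}(k)\le2^{O(\mathrm{RS}(k)\lambda(k)^4)}.$$
*Consistency of its KBs on $k$ individuals is decidable deterministically within the same time bound.*

*Proof.* All branches have polynomial length, and closing a branch costs polynomially many nodes. It therefore suffices to bound the branching of each step, up to a polynomial factor.

In step 1, decide the equalities in a fixed order. An open node is determined by its depth and an equivalence relation, which gives $k^{O(k)}$ nodes.

The first part of step 2 has $2^{O(k)}$ outcomes. In the second part, a branch falsifying no instance has $O(k)$ true counted atoms. Together with the depth, these determine the node. This again gives $k^{O(k)}$ nodes.

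Step 3 is the halving algorithm [19]. Every function predicts at least one of the four literals on a pair, so the chosen literal is predicted by at least a quarter of $\mathcal F$. Since $|\mathcal F|\le k^k$, a branch takes the opposite side $O(k\log k)$ times, among at most $k^2$ cuts. This gives $2^{O(k\log^2k)}$ nodes.

In step 4, the vertices of the hypergraph are the edges of a complete tripartite graph, and the triples are its triangles. The hypergraph is linear. An induced matching is a set of edge-disjoint triangles whose union has no other triangle. So Lemma 4 applies with $N=3k^2$ and $\nu=\mathrm{RS}(k)$. A run has at most $N$ answers, of which at most $s=O(\nu\lambda^3)$ are *yes*, and we may take $\nu\le s\le N$. The number of runs is at most
$$\sum_{j\le s}\binom Nj\le(3N/s)^s=2^{O(\nu\lambda^4)}.$$
There are $O(1)$ chain clauses, and $k\log^2k=O(\mathrm{RS}(k))$ by (1). This proves the size bound.

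For the running time, $\mathcal F$ can be listed in time $k^{O(k)}$ at each node. It remains to maximize $\Delta$, which we do as in [10]. For each choice of positive integers $n_1,n_2,n_3\le N$, maximize $e(W)/\sum_i(|W_i|/n_i)$. This is a densest subhypergraph problem with positive vertex weights, solvable in polynomial time by minimum cuts [16]. Suppose the $n_i$ are the part sizes of a block $W^*$ maximizing $\Delta$. By the AM–GM inequality, the block $W$ found satisfies
$$\frac{e(W)}{\prod_i(|W_i|/n_i)^{1/3}}\ \ge\ \frac{3e(W)}{\sum_i|W_i|/n_i}\ \ge\ e(W^*).$$
Thus $\Delta(W)\ge\Delta(W^*)$. ∎

## 4 A lower bound for two transitive roles

Let $\mathcal T_2$ consist of the clauses expressing
$$\mathsf{Tra}(T_1),\qquad\mathsf{Tra}(T_2),\qquad G_=\sqcap T_1\equiv G_=\sqcap T_2,\qquad G_{\ne}\sqcap T_1\equiv G_{\ne}\sqcap\neg T_2.$$
We shall encode $\Omega(\mathrm{RS}(k))$ parity equations using only $O(k)$ individuals.

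### 4.1 Parity equations on a product of expanders

A graph is an *$\eta$-expander* if at least $\eta|S|$ edges leave every set $S$ of at most half its vertices. For some absolute $\eta>0$ there are 4-regular $2\eta$-expanders of every sufficiently large order [6]. The Cartesian product of two $2\eta$-expanders is an $\eta$-expander [11].

Let $\Gamma$ be the product of two such graphs of odd order, on disjoint vertex sets $X$ and $O$. It is 8-regular and has an odd number $n$ of vertices. Give each edge $e$ a bit $b_e$, and let $\Phi_v$ say that the bits at $v$ have odd sum. These $n$ equations are jointly unsatisfiable. Since $\Gamma$ is connected, any $n-1$ of them are satisfiable.

A *vertex function* is a Boolean function of the bits at a single vertex. Constants are included.

**Lemma 5.** *Consider a KB over a fixed terminology. Suppose that each ground atom is assigned a vertex function, with equality interpreted as identity, so that each ABox literal and each instance follows from a single equation $\Phi_v$. Then every resolution refutation of the KB has size $2^{\Omega(n)}$.*

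*Proof.* Substitute the constants, and identify atoms that are assigned the same function. This does not increase the size of a refutation. It leaves a CNF of bounded width in $O(n)$ variables, in which the equality axioms are trivial.

For a clause $K$, let $\mu(K)$ be the least number of equations that imply it. Initial clauses have $\mu\le1$, the empty clause has $\mu=n$, and $\mu$ is subadditive under resolution. So every refutation has a clause $K$ with $n/3<\mu(K)\le2n/3$. Let $S$ be a smallest set of vertices whose equations imply $K$.

Let $e$ be an edge leaving $S$ at $v\in S$. By minimality, some assignment satisfies the equations of $S\setminus\{v\}$ and falsifies $K$. It violates $\Phi_v$, so flipping $b_e$ satisfies all equations of $S$, and hence $K$. Thus some variable of $K$ depends on $b_e$. At least $\eta n/3$ edges leave $S$, so $K$ has width at least $\eta n/24$.

By [5], if a CNF of width $w_0$ in $V$ variables needs refutation width $w$, then it needs size $2^{\Omega((w-w_0)^2/V)}$. The lemma follows. ∎

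Let $F$ be a CNF with at most three literals per clause expressing
$$w_9=w_1\oplus w_2,\qquad w_j=w_{j-1}\oplus w_{j-7}\quad(10\le j\le15),\qquad w_{15}=1.$$
At each vertex $v$, associate the *ports* $w_1,\dots,w_8$ with the eight edges at $v$. Since $F$ forces the ports to have odd sum, we have:

$(\ast)$ *One cannot choose a solution of $F$ at every vertex so that the two ports of each edge agree.*

Let $w^v_1,\dots,w^v_8$ be the bits at $v$, and let $w^v_9,\dots,w^v_{15}$ be their partial sums as above. These are vertex functions, and $\Phi_v$ implies $F(w^v)$.

### 4.2 The construction

**Theorem 3.** *For every sufficiently large $k$ there is an inconsistent KB with terminology $\mathcal T_2$ and at most $k$ individuals, all of whose resolution refutations and closed KE$^\gamma$-tableaux have size $2^{\Omega(\mathrm{RS}(k))}$.*

*Proof.* By (2), we may use $O(k)$ individuals.

*Triangles.* Take a tripartite graph attaining $\nu=\mathrm{RS}(k)$. Choose an odd integer $r$ with $\nu/(4k)\le r\le\nu/(2k)$. Then $r\le k$, and $r$ tends to infinity by (1).

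Split each vertex of the first part into copies that keep exactly $r$ of its triangles each, and discard the fewer than $r$ triangles left over. This loses at most $\nu/2$ triangles and creates no new one. Discard one copy if necessary, so that the number of copies is odd. We obtain a graph $B$ with parts $X,Y,Z$ such that:

- every edge lies in exactly one triangle;
- every $x\in X$ lies in exactly $r$ triangles;
- $|X|$ is odd, $k-1\le|X|\le4k$, and $|Y|=|Z|=k$.

*Routing.* By [25], there is a graph with $O(k)$ vertices and edges, with $k$ inputs and $k$ outputs, in which any $r$ inputs and any $r$ outputs are joined by $r$ vertex-disjoint paths. Take such a superconcentrator with input set $Y$, disjoint from $X\cup Z$. Let $O$ be a set of $r$ outputs, and let $\Gamma$ be the product graph on $X\times O$ from Section 4.1. It has $n=|X|r=\Omega(\nu)$ vertices.

The $r$ triangles at a vertex $x$ have distinct vertices in $Y$. Separately for each $x$, join these vertices to $O$ by disjoint paths. Each vertex $v=(x,o)$ of $\Gamma$ thereby receives a triangle $xyz$ and a path from $y$ to $o$, and every triangle is used once.

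The *cells* of $v$ are the pairs $(y,z)$ and $(x,z)$, and the pairs $(x,u)$ with $u$ on that path. Different vertices of $\Gamma$ have disjoint sets of cells, because the triangles are edge-disjoint and the paths for one $x$ are vertex-disjoint.

A *site* is a vertex of $X$, of $Z$, or of the superconcentrator. Two sites are *close* if they are equal, or adjacent in the superconcentrator or in one of the two factors of $\Gamma$. There are $O(k)$ close pairs.

*Individuals.* Let $V_2$ contain, for every site $u$, one *row* $u$ and fifteen *columns* $(\ell,u)$, with $1\le\ell\le15$. Let $V_1$ be the disjoint union of a copy of $V_2$ and a constant number of copies of $X\cup Y\cup Z$, called *gates*. Every element of $V_1$ or $V_2$ has a site, and each site has $O(1)$ elements.

The individuals are the pairs $h=(h_1,h_2)\in V_1\times V_2$ whose coordinates have close sites. There are $O(k)$ of them.

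Assert $T_i(h,h')$ whenever $h_i=h'_i$. In any model, transitivity makes $T_i(h,h')$ depend only on $(h_i,h'_i)$, so it defines a preorder $P_i$ on $V_i$. Conversely, any preorders on $V_1$ and $V_2$ pull back to transitive roles satisfying these assertions.

An assertion of $T_i$ or $\neg T_i$ fixes an entry of $P_i$. An assertion $G_=(h,h')$ or $G_{\ne}(h,h')$ *ties* $P_1(h_1,h_1')$ to $P_2(h_2,h_2')$ or to its negation.

*Wires.* Leave the entries of $P_2$ from rows to columns free, and fix the others as in the identity relation. Every such relation is a preorder. Write $M_\ell(u,u')=P_2(u,(\ell,u'))$.

Treat $P_1$ in the same way on the copy of $V_2$, and call its free entries $M'_\ell(u,u')$. Fix $P_1$ to be false between different summands of $V_1$.

If $u$ is close to $s$ and $u'$ is close to $s'$, we can tie $M'_\ell(u,u')$ to both $M_\ell(u,u')$ and $M_{\ell'}(s,s')$. This forces the last two entries to be equal. Use such ties to impose two conditions:

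(a) For each vertex $(x,o)$ of $\Gamma$ and each $\ell$, the entry $M_\ell(x,u)$ is constant as $u$ runs along the path of $(x,o)$.

(b) For each edge of $\Gamma$ joining port $\ell$ of $(x,o)$ to port $\ell'$ of $(x',o')$, we have $M_\ell(x,o)=M_{\ell'}(x',o')$.

*Gates.* Inside a gate, leave $P_1$ free on the edges of $B$, directed from $X$ to $Y$, from $Y$ to $Z$ and from $X$ to $Z$. Fix it to be true on the diagonal and on the non-edges in $X\times Z$, and false elsewhere. It is then transitive exactly when
$$\neg P_1(x,y)\vee\neg P_1(y,z)\vee P_1(x,z)\tag{6}$$
holds for every triangle $xyz$ of $B$.

Each free entry belongs to just one triangle. It can be fixed, or tied with either sign to an entry $M_\ell$ in the cell with the same two sites. So one gate imposes, on every triangle, a clause with at most one literal from each of the cells $(x,y)$, $(y,z)$ and $(x,z)$. With a constant number of gates, impose on every triangle:

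(c) $M_\ell(x,y)=M_\ell(y,z)=M_\ell(x,z)$ for every $\ell$.

(d) Every clause of $F$, with $w_\ell$ read as $M_\ell$ and its literals taken from different cells.

This completes the ABox.

*Inconsistency.* In a model, (a), (c) and (d) make $(M_\ell(x,o))_{\ell\le15}$ a solution of $F$ at each vertex $(x,o)$. By (b), this contradicts $(\ast)$.

*Hardness.* Assign $w^v_\ell$ to $M_\ell$ on all cells of $v$, and $0$ to its remaining entries. Put $M'_\ell=M_\ell$. Give the gate entries the values prescribed by their ties, and give all fixed entries their fixed values. Let $T_i$ be the pullback of $P_i$, and let each guard hold exactly where it is asserted.

Every atom is now a vertex function. The ABox and the local instances hold identically. For (b), note that both ports are assigned the same bit $b_e$.

A transitivity instance can fail only if it projects to a clause (6). Such a clause is either a tautology coming from (c), or a clause of $F(w^v)$, which follows from $\Phi_v$. Lemma 5 gives the bound for resolution, and Section 2.2 transfers it to tableaux. ∎

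The theorem is unaffected if the translation introduces names for the subterms of $\mathcal T_2$. On each pair, such a name evaluates to a constant or to a literal of $T_1$ or $T_2$, so Lemma 5 still applies.

**Corollary 1.** *For the terminology $\mathcal T_2$, the best factor that can be saved in the exponent $k^2$ satisfies*
$$\frac{k^2}{\log S_{\mathcal T_2}(k)}=\left(\frac{k^2}{\mathrm{RS}(k)}\right)^{1+o(1)}.$$
*In particular, $\log S_{\mathcal T_2}(k)$ is both $k^{2-o(1)}$ and $o(k^2)$.*

*Proof.* Put $\rho=k^2/\mathrm{RS}(k)$. By Theorems 2 and 3, the left side lies between $\Omega(\rho/\log^4(2\rho))$ and $O(\rho)$. By (1), $\rho$ tends to infinity and is $k^{o(1)}$. ∎

For example, a strategy that always closes these tableaux with $2^{O(k^2/\log\log k)}$ nodes would prove $\mathrm{RS}(k)=O(k^2/\log\log k)$, far below the upper bound in (1).

## 5 Remarks on other terminologies

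We first vary the number of transitive roles. The next bound is a tableau version of the enumeration of orders in [14].

**Proposition 1.** *If a fixed terminology $\mathcal T$ has one transitive role $T$, then $S_{\mathcal T}(k)\le2^{O(k\log k)}$.*

*Proof.* Perform steps 1 and 2 of *Consistency*. List the pairs for which $T(a,b)\vee T(b,a)$ is a pair clause, and decide both atoms on each of them in turn. Close a branch when both are false, or when its literals contradict transitivity.

On a surviving branch, the literals of $T$ extend to a transitive relation, so some function $f$ as in step 3 makes only correct predictions. It determines all the atoms decided in this phase, since on a listed pair $T(a,b)$ holds exactly when $f(a)\le f(b)$. Hence, for each outcome of step 2, at most $k^k$ branches survive each pair.

The remaining pair clauses and chain instances are Horn. As in Theorem 1, they are unsatisfiable if the KB is inconsistent, and Lemma 1 applies. ∎

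Let $\mathcal T_3$ declare $T_1,T_2,T_3$ transitive. For each nonempty clause $\kappa$ over these three roles, let it contain an axiom $G_\kappa\sqsubseteq\kappa$ with its own guard.

**Theorem 4.** *$S_{\mathcal T_3}(k)=2^{\Theta(k^2)}$, and the lower bound also holds for resolution.*

*Proof.* Take $\Gamma$ on $X\times O$, with $|X|$ and $|O|$ odd and $\Theta(k)$. Let $V$ consist of the rows $x\in X$ and the columns $(\ell,o)$, for $\ell\le15$ and $o\in O$. The individuals are the triples in $V^3$ whose sites are pairwise equal or adjacent in a factor of $\Gamma$. There are $O(k)$ of them.

As in Theorem 3, make $T_i$ the pullback, along the $i$th coordinate, of a preorder on $V$ that is free from rows to columns and is the identity elsewhere. Guards between constant triples force the three free matrices to equal one matrix $M$.

A guard can now impose any clause on at most three entries $M_\ell(x,o)$ of one cell, or on two entries in adjacent cells. For clauses with fewer than three literals, repeat a coordinate. Impose $F$ in every cell, and agreement of the two ports of every edge.

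The KB is inconsistent by $(\ast)$. Assigning $w_\ell^v$ to $M_\ell(v)$ satisfies the hypothesis of Lemma 5 with $n=\Theta(k^2)$. The upper bound was noted in Section 2.2. ∎

Finally, we allow any number of transitive roles and restrict the axioms that link them. Let $\mathcal B$ be a finite set of Boolean relations containing $p\to q$ and $\neg p\vee\neg q$, which express inclusion and disjointness. A *$\mathcal B$-terminology* consists of axioms $\mathsf{Tra}(T_1),\dots,\mathsf{Tra}(T_t)$ and axioms
$$G\sqsubseteq\gamma(T_{i_1},\dots,T_{i_s}),$$
where $\gamma\in\mathcal B$ and $G$ is a role name other than the $T_i$. These are written as clauses using the prime implicates of $\gamma$. A relation is *Horn* if it is definable by Horn clauses, and *bijunctive* if it is definable by 2-clauses. Its prime implicates then have the same form.

**Theorem 5.** *For every such $\mathcal B$, one of the following holds.*

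1. *All relations of $\mathcal B$ are Horn. Then $S_{\mathcal T}(k)=k^{O(1)}$ for every $\mathcal B$-terminology.*
2. *All relations of $\mathcal B$ are bijunctive, but not all are Horn. Then $S_{\mathcal T}(k)\le2^{O(\mathrm{RS}(k)\lambda(k)^4)}$ for every $\mathcal B$-terminology, and $S_{\mathcal T}(k)\ge2^{\Omega(\mathrm{RS}(k))}$ for some.*
3. *Neither case applies. Then $S_{\mathcal T}(k)=2^{\Theta(k^2)}$ for some $\mathcal B$-terminology.*

*Proof.* Case 1 follows from Lemma 1, with literals read modulo the equalities of the ABox. The upper bound in case 2 is Theorem 2.

A bijunctive relation is the conjunction of its projections to at most two coordinates. If it is not Horn, one of these projections is $p\vee q$ or $p\ne q$. So in case 2, both $p=q$ and $p\ne q$ are definable from $\mathcal B$ by conjunction and existential quantification.

In case 3, $\mathcal B$ is neither Horn nor bijunctive. Since it contains $\neg p\vee\neg q$, it is also neither dual Horn nor affine. By Schaefer's theorem [23], such a set defines every Boolean relation by conjunction, existential quantification and constants.

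Start from $\mathcal T_2$ in case 2 and from $\mathcal T_3$ in case 3. Replace each guarded axiom by the conjuncts of a definition of its relation, under the same guard. Use a fresh transitive role for each quantified variable and each constant, and assert the values of the constants on the guarded pairs. The hard KBs remain inconsistent.

On each guarded pair, the original roles were assigned functions of the bits at a single vertex. Assign to the fresh roles witnesses chosen as functions of those values, and make them false on all other pairs. In both constructions, a guarded pair goes from an individual whose second coordinate is a row to one whose second coordinate is a column. The fresh roles are therefore vacuously transitive, and Lemma 5 applies as before. ∎

## 6 Conclusions and future work

For fixed terminologies with two transitive roles and no other chain, the optimal worst-case exponent of KE$^\gamma$-tableaux is $\mathrm{RS}(k)$, up to a factor $O(\lambda(k)^4)=O(\log^2k)$. Ground resolution cannot lower this exponent by more than that factor.

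Two questions remain. We do not know whether the factor $\lambda(k)^4$ can be removed. Also, our lower bounds concern cuts on ground literals, as in [9], and it is open whether cuts on quantified formulae can reduce the worst-case exponent.
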